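\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{What Fixed Histograms Reveal about a Finite Normal Mixture:\\
Generic Identifiability, Posterior Consistency and Homogeneity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
A histogram with fixed bins carries finitely many numbers, however large the sample behind it. We determine what these numbers reveal when the population is a finite mixture of $d$-variate normal distributions with unrestricted covariances. The data may be any finite family of histograms, on different known grids and different subsets of the variables. We give an exact counting formula for the dimension of the model. If every displayed variable has at least three bins, a strict form of the same count is necessary and sufficient for almost every mixture to be identified, apart from a boundary case with as many equations as unknowns. We then study a Bayesian model that clusters the histograms and has a prior of full support on the number of components. For almost every true parameter, we characterize when the posterior learns that two histograms come from one population and when it learns the number of components. Under the three-bin condition we also characterize, with no excluded case, when it learns almost every true density. For one histogram, this happens exactly when the number of cells exceeds $k(d+1)(d+2)/2$, where $k$ is the true number of components.
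\end{abstract}

\section{Introduction}

Large or confidential datasets are often published as histograms. The publisher chooses the bins, and they are usually not refined as observations accumulate. One population may appear in several tables, each with its own cut points and its own selection of variables. The analyst wants to recover the population density and to decide which tables describe the same population.

\citet{warr2026} address both tasks for univariate histograms. They fit normal mixtures with a prior on the number of components, and they cluster histograms with a Dirichlet process. Their theorem concerns a piecewise constant version of the density, for one histogram whose number of bins tends to infinity. They point out that the likelihood cannot separate densities with the same bin masses. They give no theory for the clustering model, and they leave multivariate histograms as a possible extension.

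With fixed bins and an unbounded number of components, this model is not identifiable. Its posterior can nevertheless converge to the true mixture density. We determine exactly when it does so for almost every finite normal mixture, in any dimension and for any family of histograms with at least three bins per displayed variable. We answer the same question for the number of components and for homogeneity, with no restriction on the bins.

\subsection{Literature Review}

Normal mixtures were fitted to binned data by \citet{mclachlan1988}, and to multivariate histograms by \citet{cadez2002}. Without binning they are identifiable \citep{yakowitz1968}. For binned data, the closest result is that of \citet{antonazzo2023}, who prove identifiability of mixtures with diagonal covariances from sufficiently fine marginal histograms. \citet{ranalli2015} fit correlated components to the bivariate margins of an ordinal table, with unknown cut points, and use a parameter count as a necessary condition. \citet{allman2009} prove generic identifiability of latent class models, where the variables are independent within a component.

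A parameter count need not give the dimension of a mixture model. \citet{amendola2018} show that it fails for the moments of normal mixtures in dimension three and higher; see \citet{blomenhofer2023} for positive results on moments. That literature uses algebraic geometry, whereas cell probabilities are transcendental functions of the parameters.

On the Bayesian side, \citet{guha2021} and \citet{miller2023} prove consistency for the number of components when finite mixtures of all orders are identifiable. Fixed bins violate this hypothesis. Models that cluster whole distributions from unbinned samples include those of \citet{rodriguez2008} and \citet{beraha2021}.

Our proofs borrow three ideas. The use of tangent hyperplanes to prove uniqueness is the weak defectivity method of \citet{chiantini2002}. The minimal-relation argument in Lemma~\ref{lem:free} adapts one that \citet{deneufchatel2011} use for iterated integrals. The passage to the limiting posterior follows \citet{doob1949}. Our identifiability criterion also resembles the redundant rigidity condition for recovering points from their distances \citep{hendrickson1992,jackson2005}.

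\subsection{Our Contributions}

First, we compute the dimension of the mixture model for every family of histograms (Theorem~\ref{thm:rank}). The main tool is an algebraic independence property of conditional normal probabilities, which reduces the problem to a matching theorem. Second, under the three-bin condition and outside one boundary case, we characterize the families that identify almost every mixture (Theorem~\ref{thm:ident}). Third, we obtain necessary and sufficient conditions for almost-everywhere posterior consistency in the clustering model (Theorem~\ref{thm:post}). The cut points are arbitrary throughout, so equally spaced grids are included.

Section~\ref{sec:models} states the results, Section~\ref{sec:apps} applies them to three designs, and Section~\ref{sec:disc} discusses their limits. The theorems are proved in the Appendix.

\section{Models}\label{sec:models}

We begin with several histograms of one population, and then allow the populations to differ.

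\subsection{Model for a Single Population}

A histogram \emph{displays} a nonempty subset of the $d$ variables. Each displayed variable has a fixed, known, nonempty finite set of cut points, and its two outer bins are unbounded. A \emph{corner} of the histogram is a point $v\in(\R\cup\{\infty\})^d$ in which each $v_i$ is a cut point of variable $i$ or is $\infty$. Write $S(v)=\{i:v_i<\infty\}$ and $o=(\infty,\ldots,\infty)$.

A histogram has as many corners as cells. By inclusion--exclusion, its cell probabilities are equivalent to the values of the distribution function at its corners. A finite family of histograms is therefore described by the union $V$ of their sets of corners.

Let $\theta\in\Theta$ be the parameter of a nonsingular $d$-variate normal distribution, and let $F_v(\theta)$ be its distribution function at $v$. Counting its weight, a component has
\[
D=(d+1)(d+2)/2
\]
parameters. For $\eta=(w_j,\theta_j)_{j\le k}$ in $\Omega_k=((0,\infty)\times\Theta)^k$, put
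\[
\Psi_v(\eta)=\sum_{j=1}^k w_jF_v(\theta_j),\qquad \Psi_A=(\Psi_v)_{v\in A},\qquad \Psi=\Psi_V .
\]
Probability mixtures are those with $\Psi_o=\sum_jw_j=1$. ``Almost every'' refers to Lebesgue measure. Since $\Psi$ is homogeneous in the weights, we may leave them unnormalized when convenient.

For a nonempty $W\subseteq V$, let $t_i(W)$ be the number of distinct finite values of $v_i$ among $v\in W$. Let $q(W)$ be the number of pairs of variables contained in $S(v)$ for some $v\in W$. Define
\begin{equation}\label{eq:D}
D(W)=1+\sum_{i=1}^d\min\{2,t_i(W)\}+q(W),\qquad D(\emptyset)=0 .
\end{equation}
This counts the parameters of one component on which the corners in $W$ depend: the weight, at most two parameters per variable, and one correlation per pair.

\begin{theorem}\label{thm:rank}
For every $k\ge1$ and $A\subseteq V$, the Jacobian of $\Psi_A$ has rank
\begin{equation}\label{eq:rank}
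r_k(A)=\min_{W\subseteq A}\bigl\{|A\setminus W|+kD(W)\bigr\}
\end{equation}
at almost every point of $\Omega_k$, and nowhere has larger rank. In particular, the model of $k$-component probability mixtures has dimension $r_k(V)-1$.
\end{theorem}

\subsection{Identifiability of the mixture}

By Theorem~\ref{thm:rank}, almost every mixture is locally identified exactly when $|V\setminus W|\ge k(D-D(W))$ for all $W\subseteq V$. Global identification is governed by the strict inequality. We use two conditions.
\begin{enumerate}
\item \emph{Three-bin condition.} Either $d=1$, or every histogram has at least three bins on each variable that it displays.
\item \emph{Surplus condition for $k$.} For every $W\subseteq V$ with $D(W)<D$,
\begin{equation}\label{eq:surplus}
|V\setminus W|>k\,\bigl(D-D(W)\bigr).
\end{equation}
\end{enumerate}
The second condition says that the corners outside $W$ outnumber the parameters that $W$ does not see. For a single histogram the first cannot be dropped, since one cut point does not determine both a mean and a variance.

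\begin{theorem}\label{thm:ident}
Assume the three-bin condition.
\begin{enumerate}[label=(\roman*)]
\item If the surplus condition holds for $k$, then almost every $k$-component mixture is the only mixture with at most $k$ components that has its cell probabilities.
\item Suppose that it fails, and exclude the boundary case $|V|=r_k(V)=kD$. Then every mixture in some nonempty open set of $k$-component mixtures shares its cell probabilities with a different $k$-component mixture.
\end{enumerate}
\end{theorem}

\subsection{Model for Multiple Populations}

Consider $N$ histograms, the $h$th drawn from a distribution $G_h$ with density $g_h$ and $K_h$ components. We make the following assumptions.
\begin{enumerate}
\item Histogram $h$ bins the first $n_h\ge n$ terms of an i.i.d.\ sequence from $G_h$, where $n_h$ is nondecreasing in $n$. The $N$ sequences are independent. The grids and $N$ stay fixed as $n\to\infty$.
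\item The prior gives positive probability to every partition of the histograms into clusters. Given the partition, the clusters receive independent normal mixtures. Every number of components has positive probability, and given that number the parameters have a Lebesgue density that is positive almost everywhere.
\item The truth consists of a partition and a finite normal mixture for each of its clusters. The true densities are denoted by $g_h^*$.
\end{enumerate}
For $d=1$, the second assumption covers the Dirichlet process model of \citet{warr2026} whenever its priors have these positivity properties. Their ordering of the means can be removed by relabelling the components at random. The case $N=1$ is their model for one histogram. We write $\Pi_n$ for the posterior, and consistency for a density refers to the $L^1$ distance.

Call a nonempty set $A$ of corners, with $o\notin A$, \emph{$k$-overdetermined} if $|A|\ge kD(A)$. Take two histograms in the same true cluster, whose mixture has $k$ components. They are \emph{adjacent} if they share a corner other than $o$, or if some minimal $k$-overdetermined set of that cluster's corners contains a corner of each. Two histograms are \emph{linked} if they are equal or are joined by a chain of adjacent histograms.

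\begin{theorem}\label{thm:post}
Make the three assumptions above, and fix the true partition and the true numbers of components. Let histogram $h$ have $k$ true components, and let $V$ be the union of the corners of the histograms linked to $h$. For almost every value of the true parameters, the following hold with probability one.
\begin{enumerate}[label=(\roman*)]
\item For each $h'$, $\Pi_n(G_h=G_{h'})$ converges. The limit is one if and only if $h$ and $h'$ are linked.
\item $\Pi_n(K_h=k)$ converges. The limit is one if and only if $V$ contains a $k$-overdetermined set. If it contains none, the posterior of $g_h$ is also inconsistent.
\item If the three-bin condition holds and $V$ satisfies the surplus condition for $k$, then
\[
\Pi_n\left(\|g_h-g_h^*\|_1>C\sqrt{\frac{\log n}{n}}\right)\to0
\]
for a finite constant $C$ depending on the truth and the grids.
\end{enumerate}
Conversely, if the three-bin condition holds and the surplus condition fails, the posterior of $g_h$ is inconsistent on a set of true parameters of positive measure.
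\end{theorem}

The prior contains mixtures of higher order that reproduce the true cell probabilities exactly. They are discarded in the limit because they spread their prior mass over a set of larger dimension. In the boundary case of Theorem~\ref{thm:ident} there is no larger dimension available, and the posterior is inconsistent.

\section{Applications}\label{sec:apps}

The three examples below use the assumptions of Theorem~\ref{thm:post}.

\subsection{One Multivariate Histogram}

\begin{corollary}\label{cor:one}
Consider one histogram with $M=M_1\cdots M_d$ cells, where variable $i$ has $M_i\ge2$ bins. Then $r_k(V)=\min\{M,kD(V)\}$. Suppose further that every $M_i\ge3$.
\begin{enumerate}[label=(\roman*)]
\item If $M>kD$, almost every $k$-component mixture is identified among mixtures of order at most $k$, and the posterior is consistent for its density and its number of components.
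\item If $M\le kD$, the posterior is consistent for neither, at almost every $k$-component mixture.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $W\subseteq V$. On axis $i$, code $\infty$ as $0$, the finite values occurring in $W$ as $1,\ldots,t_i(W)$, and the other cut points by the remaining integers up to $M_i-1$. This identifies $V$ with a box. Let $W^{\downarrow}$ be the set of points lying coordinatewise below a point of $W$. Let $\mathcal A$ be the set of points whose coordinates sum to at most two. By \eqref{eq:D}, $|\mathcal A\cap W^\downarrow|=D(W)$ and $|\mathcal A|=D(V)$.

Decreasing events are positively correlated under a product measure \citep{harris1960}. Hence $|W|/M\le D(W)/D(V)$, or equivalently
\[
|V\setminus W|\ge\frac{M}{D(V)}\bigl(D(V)-D(W)\bigr).
\]
The minimum in \eqref{eq:rank} is therefore attained at $W=\emptyset$ or $W=V$. If all $M_i\ge3$, then $D(V)=D$, and the display gives \eqref{eq:surplus} when $M>kD$. When $M\le kD$ we get $|W|\le kD(W)$ for every $W$. Taking $W=A\cup\{o\}$ shows that no $A$ is $k$-overdetermined. Apply Theorems~\ref{thm:ident} and~\ref{thm:post}.
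\end{proof}

In this sense, 48 bins on the line resolve up to 15 components, a $10\times10$ table up to 16, and a $10\times10\times10$ table up to 99. None resolves more, wherever its cut points are placed.

\subsection{Univariate Histograms on Different Grids}

\begin{corollary}
Let $d=1$ and consider a true cluster with $k$ components. For almost every true parameter, the following hold with probability one.
\begin{enumerate}[label=(\roman*)]
\item If its histograms have at least $3k$ distinct cut points in total, the posterior probability that they are all homogeneous tends to one. Their density and number of components are learned consistently.
\item Otherwise neither the density nor the number of components is learned. The posterior probability that two of these histograms are homogeneous tends to one exactly when they are joined, within the cluster, by a chain in which consecutive histograms share a cut point.
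\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:D}, the minimal $k$-overdetermined sets are the sets of $3k$ cut points. A union of univariate grids is a grid, so the computation in Corollary~\ref{cor:one} applies to it. Now use Theorem~\ref{thm:post}.
\end{proof}

If every true cluster is in case (i), the whole partition is recovered, because distinct clusters have distinct densities. This can happen even when each histogram has only two bins and no two histograms share a cut point.

\subsection{Fine Margins and a Coarse Joint Table}

Let $d=2$. Suppose that one population is released as two marginal histograms, each with at least 12 cut points, and a $3\times3$ table whose cut points are among these. The three histograms are linked, $|V|\ge29$ and $D=6$.

If $t_i(W)<2$, then $W$ omits at least $12-t_i(W)>4(2-t_i(W))$ corners with $S(v)=\{i\}$. If $q(W)=0$, it omits the four corners with $S(v)=\{1,2\}$. The surplus condition therefore holds for $k\le3$.

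For $k=4$ all the weak inequalities hold, with equality when $W$ omits just those four corners. Almost every mixture is then locally identified, and its number of components is learned. Yet an open set of mixtures is not identified, however fine the margins are made. A count of all cells against all parameters does not detect this failure.

\section{Discussion}\label{sec:disc}

For finite normal mixtures, what the posterior learns at almost every truth is decided by counting corners. The counts depend on which cut points coincide and which variables are tabulated together. They do not depend on the spacing of the cut points or on the prior, within the class considered. They can therefore be checked before any table is released.

The results assume a correctly specified model, known cut points and unbounded outer bins, and they allow an exceptional null set of parameters. They do not control the constant in the contraction rate, which may be very large when components overlap or are much narrower than the bins. We have not characterized global identifiability for multivariate families containing two-bin variables, or in the boundary case of Theorem~\ref{thm:ident} with $k$ known.

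\appendix

\section{Proof of Theorem \ref{thm:rank}}

Parametrize a normal distribution by $\theta=(\alpha,\beta,R)$, where $\beta_i=1/\sigma_i$, $\alpha_i=-\mu_i/\sigma_i$, and $R=(\rho_{il})$ is the correlation matrix. Then $\Theta$ is open and convex in $\R^{D-1}$. With $z_i(v)=\alpha_i+\beta_iv_i$,
\[
F_v(\theta)=P\bigl(Z_i\le z_i(v),\ i\in S(v)\bigr),\qquad Z\sim N(0,R).
\]
All the functions below are real analytic. We often use that an analytic function on a connected domain is either identically zero or nonzero almost everywhere.

Write $u\le v$ if $u$ is obtained from $v$ by replacing some coordinates by $\infty$. If $v\in V$ and $u\le v$, then $u\in V$. Let $\phi_u(\theta)$ be the density of $Z_{S(u)}$ at $z(u)$, with $\phi_o=1$. For $u\le v$ put
\[
H_{vu}=P\bigl(Z_i\le z_i(v),\ i\in S(v)\setminus S(u)\ \big|\ Z_{S(u)}=z(u)\bigr),\qquad \Gamma_{vu}=\phi_uH_{vu},
\]
and put $\Gamma_{vu}=0$ otherwise. Thus $\Gamma_{vu}$ is the mixed derivative of $F_v$ in the variables $z_i$, $i\in S(u)$. The matrix $\Gamma(\theta)$ is triangular, with positive diagonal entries $\phi_u$.

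Attach to each corner a linear form in $(w,\theta)\in\R^D$:
\[
\lambda_o=w,\qquad \lambda_u=\alpha_i+\beta_iu_i\ \text{ if }S(u)=\{i\},\qquad \lambda_u=\rho_{il}\ \text{ if }S(u)=\{i,l\},
\]
and $\lambda_u=0$ if $|S(u)|\ge3$. The function $wF_v$ depends only on the forms $\lambda_u$ with $u\le v$. Moreover, $D(W)$ is the dimension of the span of $\{\lambda_u:u\le v\text{ for some }v\in W\}$.

Let $\Lambda$ be the constant matrix with rows $\lambda_u$. The identity $\partial/\partial\rho_{il}=\partial^2/\partial z_i\partial z_l$ for normal distribution functions \citep{plackett1954} shows that the Jacobian of $\Psi$ is
\begin{equation}\label{eq:J}
J=\bigl[\Gamma(\theta_1)\Lambda,\ \ldots,\ \Gamma(\theta_k)\Lambda\bigr],
\end{equation}
after the columns for $\theta_j$ are divided by $w_j$.

We prove a relative version of the theorem, which is also needed for Theorem~\ref{thm:ident}(ii). Fix $W\subseteq V$, and let $E\subseteq\R^D$ be the common kernel of the $\lambda_u$ with $u\le v$ for some $v\in W$. Split the coordinates of $\R^D$ into the blocks $w$, $(\alpha_i,\beta_i)$ and $\rho_{il}$, indexed by $I=\emptyset$, $\{i\}$ and $\{i,l\}$. Each $\lambda_u$ involves only the block $S(u)$, so $E=\bigoplus_IE_I$. Writing $\eta_j=(w_j,\theta_j)$, define
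\[
\mathcal Z=\{\eta\in\Omega_k:\eta_j-\eta_1\in E\text{ for all }j\},\qquad
\overline W=\{v\in V:\lambda_u|_E=0\text{ for all }u\le v\}.
\]
The set $\mathcal Z$ is convex and open in a linear space. If $W=\emptyset$, then $\mathcal Z=\Omega_k$ and $\overline W=\emptyset$.

Introduce indeterminates $X^j_{vu}$ for $u<v$ and $j\le k$, identifying $X^1_{vu},\ldots,X^k_{vu}$ when $v\in\overline W$. Call a function \emph{elementary} if it is a polynomial in the coordinates of the $\theta_j$, the reciprocals of the principal minors of their correlation matrices, and the $\phi_u(\theta_j)$.

\begin{lemma}[No hidden relations]\label{lem:free}
Let $P$ be a polynomial in the $X^j_{vu}$ whose coefficients are elementary and do not all vanish identically on $\mathcal Z$. Then the substitution $X^j_{vu}=\Gamma_{vu}(\theta_j)$ gives a function that is nonzero almost everywhere on $\mathcal Z$.
\end{lemma}

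\begin{proof}
Let $\mathcal P$ be the partially ordered set obtained by gluing $k$ copies of $V$ along the downward closed set $\overline W$. We write its elements in bold. If $\bm u\le\bm v$ are the $j$th copies of $u\le v$, then $H_{\bm v\bm u}=H_{vu}(\theta_j)$ is well defined on $\mathcal Z$. A \emph{cover} is a pair $e=(\bm u,\bm u')$ with $\bm u<\bm u'$ and $S(u')=S(u)\cup\{l\}$ for some $l$. With $I=S(u)$ and $z=z(u')$, its standardized residual is
\[
\zeta_e=\frac{z_l-R_{lI}R_{II}^{-1}z_I}{(1-R_{lI}R_{II}^{-1}R_{Il})^{1/2}},
\]
evaluated at the parameter $\theta_j$ of a copy containing $\bm u'$.

\emph{Step 1: the squared residuals are distinct.} Near the identity correlation matrix,
\[
\zeta_e=z_l-\sum_{i\in I}\rho_{li}z_i+\sum_{i\ne i'\in I}\rho_{li}\rho_{ii'}z_{i'}+\frac{z_l}2\sum_{i\in I}\rho_{li}^2+O(|\rho|^3).
\]
Suppose $\zeta_e^2\equiv\zeta_{e'}^2$ on $\mathcal Z$, so that $\zeta_e\equiv\pm\zeta_{e'}$. Restrict to $\theta_1=\cdots=\theta_k$. The terms of order zero and one show that the sign is positive and that $e,e'$ are copies of the same pair $(u,u')$.

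If they come from different copies, the residual is constant along $E$. The expansion shows that it depends nontrivially on each form $\lambda_a$ with $o<a\le u'$, and these forms lie in different blocks. They must therefore all vanish on $E$. This forces $W\ne\emptyset$, so $\lambda_o$ vanishes on $E$ too. Hence $u'\in\overline W$ and $e=e'$.

We can thus fix a point of $\mathcal Z$ at which the $\zeta_e^2$ are distinct and nonzero, and some coefficient of $P$ is nonzero. Multiply all the $\alpha$ and $\beta$ coordinates by $s>0$. This path stays in $\mathcal Z$. Along it, elementary functions belong to the field $\mathbb K$ generated over $\R$ by $s$ and the functions $e^{-\kappa s^2}$, $\kappa\in\R$. It suffices to prove that the functions $H_{\bm v\bm u}(s)$, $\bm u<\bm v$, are algebraically independent over $\mathbb K$.

The function $H_{\bm v\bm u}(s)$ is a normal distribution function with fixed correlations, evaluated at the arguments $s\zeta_e$ for the covers $e=(\bm u,\bm u')$ with $\bm u'\le\bm v$. With $\varphi$ the standard normal density,
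\begin{equation}\label{eq:ode}
H_{\bm v\bm u}'=\sum_{e=(\bm u,\bm u'),\ \bm u'\le\bm v}a_eH_{\bm v\bm u'},\qquad a_e(s)=\zeta_e\varphi(s\zeta_e),\qquad H_{\bm v\bm v}=1.
\end{equation}

\emph{Step 2: no nontrivial real combination of the $a_e$ is a derivative in $\mathbb K$.} The functions $e^{-\kappa s^2}$ are linearly independent over $\R(s)$. Hence $\mathbb K$ embeds, compatibly with differentiation, in the field of formal series $\sum_\kappa f_\kappa(s)e^{-\kappa s^2}$ with rational coefficients and finitely many terms below any bound on $\kappa$. By Step 1, a counterexample would give a rational $f$ with $f'-\zeta_e^2sf$ equal to a nonzero constant. Such an $f$ has no complex pole, since $f'$ would have a pole of higher order. It cannot be a polynomial either, by comparing degrees.

\emph{Step 3: algebraic independence.} Give $X_{\bm v\bm u}$ the degree $|S(v)|-|S(u)|$, and put $X_{\bm v\bm v}=1$. For $\bm u<\bm u'$ define
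\[
\delta_{\bm u\bm u'}=\sum_{\bm v\ge\bm u'}X_{\bm v\bm u'}\frac{\partial}{\partial X_{\bm v\bm u}} .
\]
For a cover $e$, the operator $\delta_e$ lowers degrees by one. Suppose that a nonzero $Q\in\mathbb K[X]$ satisfies $Q(H)=0$. Choose $Q$ of least degree $m\ge1$, then with the fewest monomials in its top homogeneous part $Q_m$. Scale it so that one coefficient of $Q_m$ is one.

Let a prime denote differentiation of the coefficients. By \eqref{eq:ode}, $Q'+\sum_ea_e\delta_eQ$ is also a relation. By minimality it is the zero polynomial. Its parts of degrees $m$ and $m-1$ give
\[
Q_m'=0,\qquad Q_{m-1}'+\sum_ea_e\,\delta_eQ_m=0 .
\]
So $Q_m$ has real coefficients, and Step 2, applied to each monomial, gives $\delta_eQ_m=0$ for every cover $e$.

For $\bm u<\bm u'<\bm u''$ we have $[\delta_{\bm u'\bm u''},\delta_{\bm u\bm u'}]=\delta_{\bm u\bm u''}$. Therefore every $\delta_{\bm u\bm u'}$ annihilates $Q_m$. Downward induction on $\bm u'$ now gives $\partial Q_m/\partial X_{\bm u'\bm u}=0$ for all $\bm u<\bm u'$. This contradicts $m\ge1$.
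\end{proof}

We use the theorem of \citet{rado1942}, in the form given by \citet{perfect1969}. Let $(\mathcal S_v)_{v\in A}$ be a finite family of finite sets of vectors. The largest number of linearly independent vectors that can be chosen, at most one from each set, is
\[
\min_{A'\subseteq A}\Bigl\{|A\setminus A'|+\dim\operatorname{span}\bigcup_{v\in A'}\mathcal S_v\Bigr\}.
\]

\begin{lemma}[Independent corners]\label{lem:indep}
Suppose that $A\subseteq V$ satisfies $|A'|\le k\,(D(A'\cup W)-D(W))$ for every $A'\subseteq A$. Then at almost every point of $\mathcal Z$, the differentials of the $\Psi_v$, $v\in A$, restricted to $E^k$, are linearly independent.
\end{lemma}

\begin{proof}
Let $\lambda_u^j$ be the form $\lambda_u$ on the $j$th factor of $E^k$. By Rado's theorem we can choose $j(v)$ and $u(v)\le v$ so that the forms $\lambda^{j(v)}_{u(v)}$, $v\in A$, are independent. The hypothesis for singletons gives $A\cap\overline W=\emptyset$, so the $X^j_{vu}$ with $v\in A$ are distinct indeterminates. The column scaling in \eqref{eq:J} preserves $E^k$. By Lemma~\ref{lem:free}, it is therefore enough to show that
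\[
\bigwedge_{v\in A}\ \sum_{j=1}^k\Bigl(\phi_v(\theta_j)\lambda_v^j+\sum_{u<v}X^j_{vu}\lambda_u^j\Bigr)
\]
is not identically zero.

Let $A_0=\{v\in A:u(v)=v\}$. Up to sign, the coefficient of $\prod_{v\in A\setminus A_0}X^{j(v)}_{v,u(v)}$ is
\[
\bigwedge_{v\in A\setminus A_0}\lambda^{j(v)}_{u(v)}\ \wedge\ \bigwedge_{v\in A_0}\sum_{j}\phi_v(\theta_j)\lambda_v^j .
\]
Group the factors by their block $I$. Different blocks involve different coordinates, so it suffices to show that each group has a product that is not identically zero on $\mathcal Z$.

Expand the product for block $I$. Its terms correspond to the ways of distributing the corners $v\in A_0$ with $S(v)=I$ into sets $B_1,\ldots,B_k$. Each term is a constant exterior product multiplied by
\begin{equation}\label{eq:prod}
\prod_{j=1}^k\prod_{v\in B_j}\phi_v(\theta_j).
\end{equation}
Terms with different sizes $(|B_j|)_j$ lie in different graded pieces and cannot cancel. The distribution given by $j(v)$ has a nonzero exterior product, so its sizes satisfy $|B_j|\le\dim E_I$. It remains to show that the functions \eqref{eq:prod} with these sizes are linearly independent. There is only one such function if $I=\emptyset$ or $E_I=0$.

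In the other cases put $\theta_j=\theta+\xi_j$, with $\xi_j\in E_I$ small. The $\xi_j$ vary separately. So it is enough to show that, for almost every $\theta$, the functions $\xi\mapsto\prod_{v\in B}\phi_v(\theta+\xi)$ are independent as $B$ ranges over sets of a fixed size at most $\dim E_I$. Up to a common factor, these are exponentials of rational functions. Such exponentials are independent when the differences of their exponents are nonconstant, which we now check.

If $I=\{i,l\}$, compare $B=\{v\}$ with $B'=\{v'\}$. The derivative of the difference in $\rho_{il}$ at zero is $z_i(v)z_l(v)-z_i(v')z_l(v')$, which is nonzero for almost every $\theta$. If $I=\{i\}$, the difference is
\[
-\alpha_i\beta_i\Delta_1-\tfrac12\beta_i^2\Delta_2,\qquad \Delta_p=\sum_{v\in B}v_i^p-\sum_{v\in B'}v_i^p .
\]
Distinct sets of the same size at most two have $(\Delta_1,\Delta_2)\ne(0,0)$. This settles the case $\dim E_I=2$. If $\dim E_I=1$, the sets are singletons and $\Delta_1\ne0$. The quadratic form is then nondegenerate, so it is nonconstant on almost every line parallel to $E_I$.
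\end{proof}

To finish the proof of Theorem~\ref{thm:rank}, note that $\Psi_W$ is a function of $kD(W)$ linear forms. So \eqref{eq:rank} bounds the rank from above everywhere. Rado's theorem, applied to the sets $\{\lambda^j_u:u\le v,\ j\le k\}$ of forms on $\R^{kD}$, gives a subset of $A$ of size $r_k(A)$ with independent representatives. Each of its subsets $A'$ has $|A'|\le kD(A')$. Lemma~\ref{lem:indep} with $W=\emptyset$ gives the lower bound. \qed

\section{Proof of Theorem \ref{thm:ident}}

Write $F=(F_v)_{v\in V}$ and $\bm\theta=(\theta_1,\ldots,\theta_k)$. Let $T(\theta)$ be the column space of $\Gamma(\theta)\Lambda$. It is the span of $F(\theta)$ and its first derivatives. Put $T(\bm\theta)=\sum_jT(\theta_j)$.

For $y\in\R^V$, let $Q(y,\theta)$ be the Hessian at $\theta'=\theta$ of
\[
f_y(\theta')=y^\top\Gamma(\theta)^{-1}F(\theta').
\]
If $\Lambda^\top y=0$, then $\theta$ is a critical point of $f_y$, so this Hessian transforms as a quadratic form under changes of coordinates. The Hessian of $c^\top F$ at $\theta$ is $Q(\Gamma(\theta)^\top c,\theta)$.

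The matrix $Q(y,\theta)$ is linear in $y$ with elementary coefficients. To see this, let $\Gamma_u$ denote column $u$, so that $F=\Gamma_o$. If $i\notin S(u)$, then $\partial_{\alpha_i}\Gamma_u$ is the sum of the $\Gamma_{u'}$ with $u'>u$ and $S(u')=S(u)\cup\{i\}$. The remaining $\alpha$-derivatives are found by solving
\[
\sum_{l=1}^dR_{il}\,\partial_{\alpha_l}\Gamma_u=-z_i(u)\Gamma_u,\qquad i\in S(u),
\]
which follows by integrating the same identity for the normal density. Replacing $\partial_{\alpha_i}$ by $\partial_{\beta_i}$ multiplies each column $\Gamma_{u'}$ that occurs by $u_i'$. Finally, $\partial_{\rho_{il}}\Gamma_u=\partial_{\alpha_i}\partial_{\alpha_l}\Gamma_u$. Every derivative of $F$ is thus a combination of the columns of $\Gamma$ with elementary coefficients.

For a pair $I=\{i,l\}$ with $i<l$, let $V_I=\{u\in V:S(u)=I\}$. If $y$ is supported on $V_I$, then $f_y$ depends only on $\alpha_i,\beta_i,\alpha_l,\beta_l,\rho_{il}$. Call $Q(y,\theta)$ \emph{good} if its principal minors on $\{\rho_{il}\}$, on $\{\alpha_l,\beta_l,\rho_{il}\}$ and on all five coordinates are nonzero. Let $\bm e_u$ denote the coordinate vectors of $\R^V$.

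\begin{lemma}[Hessian for a pair of variables]\label{lem:pair}
If $u,u'\in V_I$ differ in both finite coordinates, then $Q(\bm e_u-\bm e_{u'},\theta)$ is good for almost every $\theta$.
\end{lemma}

\begin{proof}
Take $I=\{1,2\}$, $z=z(u)$, $z'=z(u')$ and $\rho=\rho_{12}$. Since $u_i\ne u_i'$, we may use $(z_i,z_i')$ as coordinates in place of $(\alpha_i,\beta_i)$. Let $\Phi$ and $\Phi_2$ be the standardized normal distribution functions in one and two dimensions, and let $\varphi_2$ be the density of $\Phi_2$. By triangularity,
\[
f_{\bm e_u}=\phi_u(\theta)^{-1}\bigl\{\Phi_2(z_1,z_2;\rho)+b_1\Phi(z_1)+b_2\Phi(z_2)+b_0\bigr\}
\]
for constants $b_0,b_1,b_2$. The identity $\Gamma^{-1}\Gamma=\mathrm{Id}$ shows that its derivatives in $z_1$ and $z_2$ vanish at $\theta$.

Use $\partial_1^2\Phi_2=-z_1\partial_1\Phi_2-\rho\varphi_2$ and $\partial_\rho\Phi_2=\partial_1\partial_2\Phi_2=\varphi_2$. With $a=R_{II}^{-1}z$ and $a'=R_{II}^{-1}z'$, the Hessian of $f_{\bm e_u}-f_{\bm e_{u'}}$ in $(z,z',\rho)$ is
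\[
\begin{pmatrix}U&0&-a\\0&-U&a'\\-a^\top&a'^\top&\Delta\end{pmatrix},
\qquad U=\begin{pmatrix}-\rho&1\\1&-\rho\end{pmatrix},\qquad \Delta=a_1a_2-a_1'a_2' .
\]
The first two required minors are $\Delta$ and $-\rho^2\Delta-\rho(a_2^2-a_2'^2)$. The full determinant equals $-\Delta$ at $\rho=0$. The variables $(a,a',\rho)$ range over an open set that meets $\rho=0$, so none of the three minors vanishes identically.
\end{proof}

\begin{lemma}[A nondegenerate tangent hyperplane]\label{lem:hess}
Assume the three-bin and surplus conditions. There is an open set $\mathcal G\subseteq\Theta^k$ of full measure on which $J$ has rank $kD$ and, for each $j$, some $c\perp T(\bm\theta)$ makes the Hessian of $c^\top F$ at $\theta_j$ nonsingular.
\end{lemma}

\begin{proof}
By symmetry, take $j=1$.

\emph{Step 1: passage to indeterminates.} Let $\widetilde\Gamma_j$ be $\Gamma(\theta_j)$ with the entries at $u<v$ replaced by distinct indeterminates $X^j_{vu}$. Define $\widetilde J$ as in \eqref{eq:J}. It suffices to find one $\bm\theta$, real values of the $X^j_{vu}$, and a vector $c$ such that
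\begin{equation}\label{eq:goal}
\operatorname{rank}\widetilde J=kD,\qquad \widetilde J^\top c=0,\qquad \det Q(\widetilde\Gamma_1^\top c,\theta_1)\ne0 .
\end{equation}
Indeed, keep this $c$ fixed and put
\[
\tilde c=\det(\widetilde J^\top\widetilde J)\,c-\widetilde J\operatorname{adj}(\widetilde J^\top\widetilde J)\widetilde J^\top c .
\]
Then $\widetilde J^\top\tilde c=0$ identically, and $\det(\widetilde J^\top\widetilde J)\det Q(\widetilde\Gamma_1^\top\tilde c,\theta_1)$ is a nonzero polynomial with elementary coefficients. Lemma~\ref{lem:free} with $W=\emptyset$ then gives the result.

\emph{Step 2: reduction to a linear space.} The surplus condition gives $r_k(V\setminus\{v\})=kD$ for every $v$. For almost every $\bm\theta$, therefore, $J$ has rank $kD$ and each row is a combination of the others. So $\ker J^\top$ contains a vector $c^0$ with no zero coordinate.

Fix such a $\bm\theta$. Let $L$ be the vector space of tuples $(c,y^1,\ldots,y^k)$ satisfying, for every $j$,
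\[
\Lambda^\top y^j=0,\qquad y^j_u=c_u\phi_u(\theta_j)\ \text{ for each maximal element $u$ of $V$}.
\]
For each nonmaximal $u$, choose a corner $v(u)>u$. Given a point of $L$ with all $c_v\ne0$, alter just the entries $(v(u),u)$ of $\Gamma(\theta_j)$ so that the resulting matrix satisfies $\widetilde\Gamma_j^\top c=y^j$. These entries are uniquely determined rational functions of the point, and $\widetilde J^\top c=0$.

At the point $c=c^0$, $y^j=\Gamma(\theta_j)^\top c^0$, nothing is altered. Hence $\widetilde J$ has rank $kD$ on a dense subset of $L$. To obtain \eqref{eq:goal}, we now need only one point of $L$ with $\det Q(y^1,\theta_1)\ne0$. Its vector $c$ may have zero coordinates.

\emph{Step 3: the case $d=1$.} There are at least $3k\ge2k+1$ cut points. On them, the $2k+1$ functions
\[
\phi_u(\theta_j),\quad u\phi_u(\theta_j)\quad(j\le k),\qquad u^2\phi_u(\theta_1)
\]
are independent for almost every $\bm\theta$. To check this, take equal variances and distinct means, and recall that a nonzero real exponential polynomial with $2k+1$ coefficients has at most $2k$ real zeros. Choose $c$ orthogonal to the first $2k$ functions but not to the last. Put $y^j_u=c_u\phi_u(\theta_j)$ for $u\ne o$, and $y^j_o=0$. This is a point of $L$. With $\theta_1=(\alpha,\beta)$,
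\[
Q(y^1,\theta_1)=-\sum_{u\ne o}y_u^1(\alpha+\beta u)\begin{pmatrix}1&u\\u&u^2\end{pmatrix},
\]
and its determinant is $-\beta^2(\sum_{u\neq o}y_u^1u^2)^2\ne0$.

\emph{Step 4: the case $d\ge2$.} The surplus condition forces $D(V)=D$, so each pair $I$ is displayed in some histogram. By the three-bin condition, $V_I$ contains corners $u,u'$ as in Lemma~\ref{lem:pair}. We claim that, for almost every $\bm\theta$, some point of $L$ supported on $V_I$ has $Q(y^1,\theta_1)$ good. For such points, $\Lambda^\top y^j=0$ means that the entries of $y^j$ sum to zero.

Suppose first that $V_I$ contains a nonmaximal corner. Take $y^1=\bm e_u-\bm e_{u'}$ and $c_v=y_v^1/\phi_v(\theta_1)$. For $j\ge2$, use the free entry at that corner to make $y^j$ sum to zero. Lemma~\ref{lem:pair} proves the claim.

Suppose instead that every corner of $V_I$ is maximal. Then $V\setminus V_I$ does not see the pair $I$, and \eqref{eq:surplus} gives $|V_I|\ge k+1$. The possible $y^1$ are the vectors orthogonal to
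\[
\bigl(\phi_v(\theta_j)/\phi_v(\theta_1)\bigr)_{v\in V_I},\qquad j=1,\ldots,k.
\]
Let $y^1$ be the orthogonal projection of $\bm e_u-\bm e_{u'}$ on this space. Center components $2,\ldots,k$ at distinct corners of $V_I\setminus\{u,u'\}$, and let their covariances be small multiples of the identity. As these multiples tend to zero, the $k$ displayed vectors tend, after rescaling, to the all-ones vector and $k-1$ coordinate vectors. The limits are independent and orthogonal to $\bm e_u-\bm e_{u'}$. So $y^1\to\bm e_u-\bm e_{u'}$, and $Q(y^1,\theta_1)$ is good for some $\bm\theta$. After multiplication by a power of the Gram determinant, the three minors are analytic in $\bm\theta$. This proves the claim.

Finally, list the pairs as $\{1,2\},\{1,3\},\ldots,\{1,d\}$, followed by the others. Each pair introduces new coordinates: all five for $\{1,2\}$, then $\alpha_l,\beta_l,\rho_{1l}$ for $\{1,l\}$, and then a single correlation. Its good form is nondegenerate on these new coordinates. If $Q_{\rm old}$ involves only the old coordinates and is nondegenerate on them, then $Q_{\rm old}+\varepsilon Q_{\rm new}$ is nondegenerate on the old and new coordinates together for small $\varepsilon\ne0$. By induction, a linear combination of our points of $L$ has $Q(y^1,\theta_1)$ nonsingular.
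\end{proof}

\begin{proof}[Proof of part (i)]
The map $F$ is injective. Two cut points determine each $(\alpha_i,\beta_i)$, and a bivariate normal probability is strictly increasing in its correlation.

Let $\Omega'\subseteq\Omega_k$ be the set where $\bm\theta\in\mathcal G$. On it, $\Psi$ is an analytic immersion. The images of $\Omega_k\setminus\Omega'$ and of the mixtures with fewer components have zero $kD$-dimensional Hausdorff measure, because the maps are locally Lipschitz. Their preimages in $\Omega'$ are null. We therefore need only consider competitors in $\Omega'$.

Suppose the conclusion fails. Using a countable base, we find open sets $O,O'\subseteq\Omega'$ with three properties: $\Psi$ embeds each of them, no point of one is a relabelling of a point of the other, and their images meet in positive $kD$-dimensional measure. Two analytic submanifolds of the same dimension that meet in positive measure coincide near some point. After shrinking, we obtain an analytic diffeomorphism $(\bm w',\bm\theta')\mapsto(\bm w,\bm\theta)$, defined on a box in $O'$ and with values in $O$, such that
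\begin{equation}\label{eq:two}
\sum_jw_jF(\theta_j)=\sum_lw_l'F(\theta_l'),\qquad T(\bm\theta)=T(\bm\theta').
\end{equation}

Vary $\bm w'$ with $\bm\theta'$ fixed. Then $T(\bm\theta)$ stays fixed, so $\theta_j$ remains a critical point of $c^\top F$ for each $c$ orthogonal to this space. For a suitable $c$, Lemma~\ref{lem:hess} makes that critical point isolated. Hence $\bm\theta$ does not depend on $\bm w'$. The map $\bm\theta'\mapsto\bm\theta$ is then a local diffeomorphism, and we regard $\bm\theta'$ as a function of $\bm\theta$.

Differentiating \eqref{eq:two} in $w_l'$ gives
\[
F(\theta_l')=\sum_jb_j(\bm\theta)F(\theta_j),
\]
where the $b_j$ are analytic because the $F(\theta_j)$ are independent. Let $Y$ be the span of the $F(\theta_j)$. Differentiating in $\theta_j$ shows that $T(\theta_j)\subseteq T(\theta_l')+Y$ whenever $b_j\ne0$.

Modulo $Y$, the spaces $T(\theta_j)$ are independent and have dimension $D-1$, while $T(\theta_l')$ has dimension at most $D-1$. So at most one $b_j$ is nonzero. Since $F_o=1$, that coefficient equals one, and injectivity gives $\theta_l'=\theta_j$. The $\theta'_l$ are distinct, so $\bm\theta'$ is a permutation of $\bm\theta$. By \eqref{eq:two} the weights match too. This contradicts the choice of $O$ and $O'$.
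\end{proof}

\begin{proof}[Proof of part (ii)]
We construct a diffeomorphism $\psi$ between nonempty open sets of parameters of probability mixtures, with distinct components, such that
\begin{equation}\label{eq:psi}
\Psi\circ\psi=\Psi,\qquad\text{and $\psi(\eta)$ is never a relabelling of $\eta$.}
\end{equation}
The mixtures $\eta$ and $\psi(\eta)$ then have different densities \citep{yakowitz1968}. If $r_k(V)<kD$, take a small translation along the fibers in the coordinates of the constant rank theorem.

Otherwise $r_k(V)=kD<|V|$, and every $W$ satisfies the weak form of \eqref{eq:surplus}. Since the surplus condition fails, there is a $W$ with
\[
|V\setminus W|=k(D-D(W))>0 .
\]
It is nonempty because $|V|>kD$.

This forces $k\ge2$. Indeed, let $k=1$. If $d=1$, then $|W|\le D(W)$ and $|V|>D$, a contradiction. If $d\ge2$, then $W$ omits at least $2-t_i(W)$ corners with $S(v)=\{i\}$, and at least four corners for each pair it does not see. It also omits a bivariate corner whenever some $t_i(W)<2$. So it omits more than $D-D(W)$ corners, again a contradiction.

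Put $A=V\setminus W$. Subtracting the weak inequality for $W\cup A'$ from the equality for $W$ verifies the hypothesis of Lemma~\ref{lem:indep}. Moreover, $|A|=\dim E^k>0$. Let $\pi:\R^{kD}\to\R^{kD}/E^k$ be the quotient map. By that lemma, $\Xi=(\pi,\Psi_A)$ is a local diffeomorphism at some $\eta^0\in\mathcal Z$ with distinct components. We may scale its weights to sum to one.

Let $\eta^1$ be obtained by exchanging the first two components. Then $\eta^1\ne\eta^0$ and $\Xi(\eta^1)=\Xi(\eta^0)$. By symmetry, $\Xi$ is also a local diffeomorphism at $\eta^1$. So there is a diffeomorphism $\psi$ between disjoint neighborhoods of these points with $\Xi\circ\psi=\Xi$. Both $\Psi_W$ and the ordered vector of weights are functions of $\pi$. Hence $\psi$ preserves $\Psi$ and the ordered weights. Restricting to distinct weights that sum to one gives \eqref{eq:psi}.
\end{proof}

\section{Proof of Theorem \ref{thm:post}}

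A \emph{configuration} $m$ is a partition together with a number of components $k_C$ for each cluster $C$. There are countably many configurations, and each has positive prior probability. Let $\mathcal E$ be the set of pairs $(h,v)$ in which $v\ne o$ is a corner of histogram $h$. Put $x=(G_h(v))_{(h,v)\in\mathcal E}$. Under $m$, this vector is an analytic function $x_m$ of the parameters. Let $\nu_m$ be its prior law.

The data determine $x$ in the limit, and their law depends on the parameters only through $x$. By martingale convergence, $\Pi_n$ converges almost surely to the conditional prior $\Pi(\cdot\mid x)$, both weakly and on each fixed event. A statement holding for prior-almost every truth holds for every configuration and Lebesgue-almost every parameter. Since densities depend continuously on parameters in $L^1$, consistency for $g_h$ is equivalent to $\Pi(g_h=g_h^*\mid x)=1$.

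For $A\subseteq\mathcal E$, let $A_C$ be the set of corners that $A$ takes from cluster $C$. By Theorem~\ref{thm:rank}, the coordinates of $x_m$ in $A$ have generic rank
\[
s_m(A)=\sum_C\bigl(r_{k_C}(A_C\cup\{o\})-1\bigr).
\]

\begin{lemma}[Configurations that survive]\label{lem:survive}
Let $m$ be the true configuration. The following hold for $\nu_m$-almost every $x$.
\begin{enumerate}[label=(\alph*)]
\item If $s_{m'}(A)\ne s_m(A)$ for some $A$, then $\Pi(m'\mid x)=0$.
\item If $s_{m'}(\mathcal E)=s_m(\mathcal E)$ and $x_m=x_{m'}\circ\iota$ for a smooth map $\iota$ between the parameter spaces, then $\nu_m\ll\nu_{m'}$ and $\Pi(m'\mid x)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Pi(m'\mid x)=\Pi(m')\,d\nu_{m'}/d\nu$, where $\nu$ is the overall prior law of $x$.

For (a), apply the constant rank theorem. Under the configuration of smaller rank, $x_A$ lies almost surely in a countable union of manifolds of that dimension. Under the other, $x_A$ is almost everywhere locally a submersion onto a manifold of larger dimension, so it avoids this union almost surely. Thus $\nu_m$ and $\nu_{m'}$ are mutually singular.

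For (b), take a point $\eta$ where $x_m$ has maximal rank. By the chain rule, $x_{m'}$ has maximal rank at $\iota(\eta)$. It maps a neighborhood of that point onto a manifold, on which $\nu_{m'}$ dominates volume because the prior density is positive. Near $\eta$, the map $x_m$ is a submersion into the same manifold. A countable cover gives $\nu_m\ll\nu_{m'}$.
\end{proof}

\emph{Part (i).} Call $A\subseteq\mathcal E$ a circuit if it is minimal with $s_m(A)<|A|$. Circuits are the minimal dependent sets of rows of the Jacobian of $x_m$ at a generic point. Each lies within one cluster. By \eqref{eq:rank}, a circuit is either two copies of one corner, or a minimal $k_C$-overdetermined set with each corner assigned to a histogram that contains it. So two distinct histograms are adjacent exactly when a circuit meets both.

A configuration with the same rank function has the same circuits, and so keeps linked histograms in one cluster. By Lemma~\ref{lem:survive}(a), linked histograms are homogeneous with limiting probability one.

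Conversely, let $m_1$ be the configuration whose clusters are the classes of linked histograms, each with its true number of components. No circuit meets two classes, so the rank is additive over classes and $s_{m_1}=s_m$. Copying the parameters of each true cluster to its classes defines a map $\iota$. Lemma~\ref{lem:survive}(b) gives $\Pi(m_1\mid x)>0$. Under $m_1$, histograms that are not linked have different distributions almost surely.

\emph{Part (ii).} By \eqref{eq:rank}, $V$ contains a $k$-overdetermined set exactly when $r_k(V)<|V|$. The same formula shows that $j\mapsto r_j(V)$ increases strictly until it reaches $|V|$. Every surviving configuration keeps the class of $h$ in one cluster, with a number of components $k'$ satisfying $r_{k'}(V)=r_k(V)$. If $r_k(V)<|V|$, it follows that $k'=k$.

If $r_k(V)=|V|$, modify $m_1$ by giving the class of $h$ one more component. This leaves the rank unchanged. Splitting one component into two equal halves defines a map $\iota$, so the new configuration has positive limiting probability. Its $k+1$ components are almost surely distinct, and its density therefore differs from $g_h^*$.

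\emph{Part (iii).} The surplus condition gives $r_k(V)=kD<|V|$. Under $\Pi(\cdot\mid x)$, the class of $h$ therefore shares one $k$-component mixture, which agrees with the truth on $V$. By Theorem~\ref{thm:ident}(i), it equals the true mixture. So $\Pi_n$ concentrates on arbitrarily small neighborhoods of the relabellings of the true parameter $\eta^*$ of this class. For almost every $\eta^*$, the map $\Psi$ is an immersion there, and on these neighborhoods
\[
\|g_h-g_h^*\|_1\le C_1\|\Psi(\eta)-\Psi(\eta^*)\|_\infty .
\]

Let $\hat x_n$ be the empirical version of $x$, and let $\epsilon_n=\sqrt{\log n/n}$. By Hoeffding's inequality, the event $\|x-\hat x_n\|_\infty>\epsilon_n$ has probability at most $2|\mathcal E|n^{-2}$ under the joint law of the parameters and the data. These bounds are summable. Almost surely, then, the true $x$ is eventually within $\epsilon_n$ of $\hat x_n$. The posterior probabilities of the same event have summable expectations, so they tend to zero almost surely. The triangle inequality gives the stated rate with $C=2C_1$.

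\emph{The converse.} If $r_k(V)=|V|$, part (ii) applies. Otherwise the proof of Theorem~\ref{thm:ident}(ii) supplies a map $\psi$ satisfying \eqref{eq:psi}. Under $m_1$ the classes are independent. Given $m_1$ and $x$, the law of $g_h$ therefore depends only on $\Psi(\eta^*)$. This holds for $\nu_m$-almost every $x$, because $\nu_m\ll\nu_{m_1}$.

Suppose the posterior were consistent at almost every truth. Since $\Pi(m_1\mid x)>0$, this conditional law would be the point mass at the density of $\eta^*$ for almost every $\eta^*$. Diffeomorphisms preserve null sets, so this would hold at both $\eta$ and $\psi(\eta)$ for some $\eta$. These two parameters have the same value of $\Psi$ and different densities, which is a contradiction. \qed

\end{document}
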